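# LEVEL MOTION AT THE CLOSURE OF A GAP FOR A FIXED RANDOM POTENTIAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Hamiltonian $H(s)=H_0+sH_1+V$, where $V$ is one fixed sample of the Gaussian unitary ensemble and $s$ tunes the source through the closure of a gap. We assume that $H_0$, $H_0^{-1}$ and $H_1$ are diagonal and bounded, and that the critical point is crossed at non-zero speed. On the scales $N^{-1/2}$ in $s$ and $N^{-3/4}$ in energy, the levels converge jointly to non-intersecting analytic curves. These curves are the spectrum of an infinite random pencil $X+\tau P$, whose law is explicit and independent of $H_0$ and $H_1$. The value of $s$ at which the gap of the sample closes therefore has a universal limit law, which is a Fredholm Pfaffian.

## I. INTRODUCTION

Let $V$ be an $N\times N$ GUE matrix with $\mathbb E|V_{ij}|^2=1/N$. Brézin and Hikami [1] added to it a deterministic source, tuned so that a gap in the mean density closes, and found the Pearcey kernel. Their result treats each value of the tuning parameter separately. We ask what the levels of *one sample* do while the source is being tuned, and when the gap of that sample closes.

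The limit at a single parameter value is now proved in great generality [2–5]. The multi-time Pearcey process [2] answers a different question, since its paths are driven by fresh Brownian noise. Level motion at fixed disorder is a classical subject in the bulk [6]. At a cusp, Erdős, Henheik and Riabov [7] determined the anomalous size of the eigenvector overlaps, which include the level velocities, but not their law. For the source $\pm1$, the parameter values at which a level crosses zero are the real eigenvalues of a Wilson Dirac matrix, whose finite $N$ distribution was found by Kieburg, Verbaarschot and Zafeiropoulos [8,9].

We write $\langle A\rangle=N^{-1}\mathrm{Tr}A$ and consider $H(s)=H_0+sH_1+V$. The matrices $H_0,H_1$ are real diagonal, may depend on $N$, and satisfy
$$\|H_0\|,\ \|H_0^{-1}\|,\ \|H_1\|\le C,\tag{1.1}$$
$$\langle H_0^{-2}\rangle=1+O(N^{-1}),\qquad \langle H_0^{-3}\rangle=O(N^{-1}),\qquad \gamma=\langle H_1H_0^{-3}\rangle\ge 1/C.\tag{1.2}$$
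The first two conditions of (1.2) produce a cusp at $s=0$, and the third opens a gap for $s>0$. No symmetry is assumed. With $\kappa=\langle H_0^{-4}\rangle$, we scale the parameter and the energy as
$$s=\gamma^{-1}(\kappa/N)^{1/2}\tau,\qquad \lambda=\lambda_c(s)+\kappa^{1/4}N^{-3/4}x,\qquad \lambda_c(s)=-\langle H_0^{-1}\rangle+s\langle H_1H_0^{-2}\rangle .$$
The scaled levels are then the eigenvalues of $X_N+\tau P_N$, where
$$X_N=\kappa^{-1/4}N^{3/4}\big(H(0)-\lambda_c(0)\big),\qquad P_N=\gamma^{-1}(\kappa N)^{1/4}\big(H_1-\langle H_1H_0^{-2}\rangle\big).\tag{1.3}$$

We prove the following.

**(A)** Let $N$ be even and $H_0=H_1=J$, the diagonal matrix with equally many entries $+1$ and $-1$. The eigenvalues of $X_N$ and the matrix of $P_N$ in its eigenbasis (with random phases) converge locally in law to a pair $(X,P)$, described by (3.3).

**(B)** For every source satisfying (1.1) and (1.2), the regularized characteristic polynomial (2.7) of $X_N+\tau P_N$ converges in law, locally uniformly in $(\tau,x)\in\mathbb C^2$. Its limit is the regularized determinant $\mathcal F(\tau,x)$ of the same pencil $X+\tau P-x$.

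**(C)** The real zero set of $\mathcal F$ consists almost surely of disjoint graphs of analytic functions of $\tau\in\mathbb R$. Under (1.1) and (1.2), the levels converge in law to these curves, locally uniformly and with all derivatives.

**(D)** Assume (1.1) and (1.2), and fix $s_0>0$ small enough. Let $s_*$ be the largest $s\le s_0$ for which $\lambda_c(s)$ is an eigenvalue of $H(s)$, or $-\infty$ if there is none. Then $\gamma(N/\kappa)^{1/2}s_*$ converges in law to the distribution (6.4).

The main step is (B). We adapt Lindeberg's replacement method, in the four-moment form of Tao and Vu [10], but we exchange rows of the source instead of entries of $V$. Permutation symmetry then shows that only four sums over the source matter. The bounds on products of resolvents are in the spirit of [7,11]; we prove them here without the usual factors $N^\epsilon$.

## II. RESOLVENTS NEAR THE CRITICAL POINT

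We shall need matrices whose size differs from $N$. In this section $V$ has size at most $CN$, its entries still have variance $1/N$, and $\langle\cdot\rangle=N^{-1}\mathrm{Tr}$. Let $D$ be real diagonal, with $D$ and $B=D^{-1}$ bounded. Let $z=\lambda+i\eta$ satisfy $\eta\ge cN^{-3/4}$ and
$$|\lambda+\langle B\rangle|\le C\eta,\qquad |\langle B^2\rangle-1|\le C\eta^{2/3},\qquad |\langle B^3\rangle|\le C\eta^{1/3}.\tag{2.1}$$
Put $G=(D+V-z)^{-1}$ and $\omega=z+\langle G\rangle$. We call a bounded real diagonal matrix $A$ *soft* if $|\langle AB^2\rangle|\le C\eta^{1/3}$.

Let $\|\cdot\|_p$ be the $L^p$ norm of a random variable. In Appendix A we prove, for every $p$,
$$\|\omega\|_p\le C\eta^{1/3}\qquad(\eta\le1),\tag{2.2}$$
$$\|\langle G_1A_1\cdots G_kA_k\rangle\|_p\le C\eta^{(l+1)/3+1-k}\qquad(k\ge2).\tag{2.3}$$
Here each $G_i$ is $G$ or $G^*$, the $A_i$ are bounded, real and diagonal, and $l$ of them are soft. The constants may depend on $p$ and $k$.

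Take $D=H_0$ and $\lambda=\lambda_c(0)$. The matrix $N^{-1/4}P_N$ is soft. For $y\ge1$ let $R_y=(X_N-iy)^{-1}$, and let $\Pi_y$ be the spectral projection on $|X_N|\le y$. From (2.3),
$$\mathbb E\,\mathrm{Tr}R_yR_y^*\le Cy^{-2/3},\qquad \mathbb E\,\mathrm{Tr}(R_y^*P_NR_y)^{12}\le Cy^{16/3-24}.$$
Writing $|\cdot|_q$ for the Schatten norm, we get
$$\mathbb E\,\mathrm{Tr}\,\Pi_y\le Cy^{4/3},\qquad \big\|\,|\Pi_yP_N\Pi_y|_{12}\big\|_{12}\le Cy^{4/9}.\tag{2.4}$$

Let $R=R_1$, and cut the spectrum into dyadic shells $|X_N-i|\asymp2^j$. For $j'\le j$, the $(j',j)$ block of $R^{1/2}P_NR^{1/2}$ is at most $C2^{-j'/2-j/18}$ in the norm of (2.4). Summation gives
$$\big\|\,|R^{1/2}(P_N-\Pi_LP_N\Pi_L)R^{1/2}|_{12}\big\|_{12}\le CL^{-1/18},\qquad \mathbb E\,|R-\Pi_LR|_2^2\le CL^{-2/3}.\tag{2.5}$$
If the shells start at the scale $y$, the same sum bounds the operator norm $W(y)$ of $|R_y|^{1/2}P_N|R_y|^{1/2}$, which decreases with $y$:
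$$\|W(y)\|_{12}\le Cy^{-5/9}.\tag{2.6}$$

We now define
$$\mathcal F_N(\tau,x)={\det}_{12}\big(1+R^{1/2}(\tau P_N+i-x)R^{1/2}\big),\tag{2.7}$$
where $\det_{12}(1+T)=\det(1+T)\exp\sum_{k=1}^{11}(-1)^k\mathrm{Tr}T^k/k$. This function has the same zeros as $\det(X_N+\tau P_N-x)$. Their logarithms have the same Taylor coefficients of order at least 12 at $(0,i)$, and the lower coefficients of $\log\mathcal F_N$ vanish.

The function $\det_{12}(1+T)$ is Lipschitz on sets where $|T|_{12}$ is bounded, and vanishes only when $1+T$ is not invertible [12]. Hence (2.4) and (2.5) show that *$\mathcal F_N$ is tight in the space of entire functions on $\mathbb C^2$.*

## III. THE SOURCE ±1

Let $H_0=H_1=J$, so that $\kappa=\gamma=1$ and $\lambda_c=0$. Give the eigenvectors of $H=J+V$ independent uniform phases. Let $\rho_{n,N}(x;Q)$ be the correlation density of $n$ distinct scaled levels $x_1,\dots,x_n$, together with the corresponding $n\times n$ block $Q$ of $P_N$.

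Write $H=U\Lambda U^*+U_\perp H'U_\perp^*$, where the columns of $U$ are the $n$ eigenvectors and $\Lambda=\mathrm{diag}(\lambda_j)$. By Weyl's formula, Lebesgue measure becomes a constant times
$$\Delta(\lambda)^2\prod_j\det(\lambda_j-H')^2\,d\lambda\,dU\,dH',$$
where $\Delta$ is the Vandermonde determinant.

Put $\Sigma=U^*JU$ and $J'=U_\perp^*JU_\perp$. Under $dU$, the matrix $\Sigma$ has the matrix beta density, proportional to $\det(1-\Sigma^2)^{N/2-n}$ on $-1<\Sigma<1$. Since $J^2=1$, the spectrum of $J'$ consists of that of $-\Sigma$ and of $\pm1$, each $N/2-n$ times. Also
$$\mathrm{Tr}(H-J)^2=\mathrm{Tr}(\Lambda-\Sigma)^2+2\,\mathrm{Tr}(1-\Sigma^2)+\mathrm{Tr}(H'-J')^2 .$$
The correlation density of $(\lambda,\Sigma)$ is therefore proportional to
$$\Delta(\lambda)^2\det(1-\Sigma^2)^{\frac N2-n}\,e^{\frac N2\mathrm{Tr}(\Sigma^2+2\Lambda\Sigma-\Lambda^2)}\ \mathbb E\prod_j\det(\lambda_j-J'-V')^2,\tag{3.1}$$
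with $V'$ a GUE matrix of size $N-n$ and variance $1/N$.

Let $\hat\Lambda$ be the $2n\times2n$ diagonal matrix containing each $\lambda_j$ twice. The duality formula [13] states that the last average equals $\mathbb E\prod_d\det(\hat\Lambda+iY-d)$. Here $d$ runs over the eigenvalues of $J'$, and $Y$ is a $2n\times2n$ GUE matrix of variance $1/N$. After the shift $Y\to Y+i\hat\Lambda$, it is proportional to
$$\int dY\,e^{-\frac N2\mathrm{Tr}(Y+i\hat\Lambda)^2}\det(1+Y^2)^{\frac N2-n}\det(iY\otimes1+1\otimes\Sigma).\tag{3.2}$$

We set $\Lambda=N^{-3/4}x$ and $\Sigma=N^{-1/4}Q$, and scale $Y$ by $N^{-1/4}$. The quadratic terms cancel, and (3.1) becomes in the limit
$$\boxed{\ \rho_n(x;Q)=c_n\,\Delta(x)^2\,e^{-\frac14\mathrm{Tr}Q^4+\mathrm{Tr}\,xQ}\int dY\,e^{-\frac14\mathrm{Tr}Y^4-i\,\mathrm{Tr}\,\hat xY}\det(iY\otimes1+1\otimes Q).\ }\tag{3.3}$$
The inequalities $\log(1-t)+t\le-t^2/2$ and $\log(1+t)-t\le-t^2/(2+2t)$, for $t\ge0$, give dominated convergence in $(Q,Y)$ for bounded $x$.

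The normalizing constants converge as well. Indeed, $\int\rho_{n,N}\,dQ$ is the usual correlation function, which tends to the determinant of the Pearcey kernel [2,3]. The function multiplying $c_n$ in (3.3) is non-negative, being a limit of such functions. It is not identically zero, as its term of highest degree in $Q$ shows for small $x$. This fixes $c_n$, and $\rho_{n,N}\to\rho_n$ in $L^1$ on bounded sets of $x$.

The density for finding exactly $n$ levels in $[-L,L]$, with given positions and block, is the inclusion–exclusion sum $\sum_k(-1)^k\int\rho_{n+k,N}/(n!\,k!)$. By Bonferroni's inequalities, the $L^1$ error of a truncation is at most the mass of the first omitted term. As $N\to\infty$, Hadamard's inequality bounds this mass by $C^{n+k}(n+k)^{(n+k)/2}/(n!\,k!)$, which tends to zero with $k$. Thus the levels in $[-L,L]$ and their block converge in total variation. The limits are consistent in $L$ and define $(X,P)$. This proves (A).

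The bounds (2.4)–(2.6) pass to $(X,P)$ by Fatou's lemma. So (2.7) defines an entire function $\mathcal F$ for the infinite pencil. The determinants truncated to $[-L,L]$ converge in law, and (2.5) removes the truncation uniformly in $N$. This proves (B) for the source $J$.

As an example, the diagonal entries of $P$ are the level velocities at $\tau=0$. By (3.3), the velocity $q$ of a level found at $x=0$ has the non-Gaussian density proportional to
$$\Big(q^2+\frac{2\Gamma(3/4)}{\Gamma(1/4)}\Big)e^{-q^4/4}.$$

## IV. UNIVERSALITY

We describe a diagonal entry of the source by a pair $(b,\beta)$, called a row. The entry is $1/b+s\beta/b^2$, and its inverse is $b-s\beta+O(s^2)$. The pair $(0,0)$ stands for an absent row. To a list of rows we attach the matrix
$$\mathrm{diag}\big(1/b_j+s\beta_j/b_j^2\big)+V+\frac1N\sum_j(b_j-s\beta_j),\tag{4.1}$$
where $V$ has variance $1/N$ whatever its size. We always scale with the $N,\kappa,\gamma$ of the given source. For that source, (4.1) is $H(s)-\lambda_c(s)$, and
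$$\mathbf p:=\sum_j\big(b_j^2,\ b_j^3,\ b_j^4,\ b_j\beta_j\big)=N(1,0,\kappa,\gamma)+O(1).\tag{4.2}$$
All our lists will have $O(N)$ rows and satisfy (4.2), with $b$, $1/b$ and $\beta$ bounded on the rows present.

Let $\mathbf L$ be a finite family of Taylor coefficients of $\log\mathcal F_N$ at $(0,i)$, of order at least 12. Let $F$ be bounded, with five bounded derivatives. We first show:

*If two such lists differ in at most four rows, their values of $\mathbb EF(\mathbf L)$ differ by $O(N^{-1/4})$. If they also have the same $\mathbf p$, the difference is $O(N^{-5/4})$.*

**Separating the rows.** Let $H^\circ(s)$ be the sum of the source and of $V$ on the common rows. Let $v$ and $g$ be the diagonal and off-diagonal blocks of $V$ belonging to the other $r$ rows. Put
$$\zeta=\kappa^{1/4}N^{-3/4}x-\frac1N\sum_{\rm common}(b_j-s\beta_j)+\frac{\delta-s\delta'}N,\qquad Y=v-\zeta-g^*(H^\circ(s)-\zeta)^{-1}g,$$
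and consider
$$\log\det(H^\circ(s)-\zeta)+\log\det\big(1+\mathbf b(s)Y\big),\qquad \mathbf b(s)=\mathrm{diag}(b_j-s\beta_j)_{j\le r}.\tag{4.3}$$
At $(\delta,\delta')=-\sum_{j\le r}(b_j,\beta_j)$, Schur's formula shows that this is the logarithm of the characteristic polynomial of (4.1), up to two corrections. One is the sum of the logarithms of the $r$ source entries, which contributes $O(N^{-6})$ to $\mathbf L$. The other is a term $O(s^2)$ in $\mathbf b(s)$. We regard $b_j,\beta_j,\delta,\delta'$ in (4.3) as free parameters in a bounded set.

**Size of the terms.** Section II applies to the common rows, with $\eta\asymp N^{-3/4}$. A derivative in $\tau$ inserts a soft matrix times $O(N^{-1/2})$ between two resolvents. A derivative in $x$ inserts $O(N^{-3/4})$. By (2.3), the Taylor coefficients of order at least 2 of the first term of (4.3) are $O(1)$ in every $L^p$.

Let $M$ be a Taylor coefficient of the resolvent. Conditionally on $H^\circ$, the entries of $g^*Mg-\langle M\rangle$ have $L^p$ norms at most $CN^{-1/2}\langle MM^*\rangle^{1/2}$. By (2.3), $\langle MM^*\rangle=O(N^{1/2})$. Moreover $\langle M\rangle=O(N^{-1/4})$, except at order zero, where $\langle M\rangle$ combines with $\zeta$ to give $\omega$. Thus every Taylor coefficient of $Y$ is $O(N^{-1/4})$ in every $L^p$.

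Integrating $\partial_\delta Y$ gives the same bound for the supremum over $\delta$ of $\|Y\|$ at $(0,i)$. Hence $\|\mathbf bY\|\le1/2$ at that point for all parameter values, outside an event whose probability is smaller than any power of $N$. Off this event, the $O(s^2)$ correction changes $\mathbf L$ by $O(N^{-5/4})$ in $L^p$. Each derivative of $F(\mathbf L)$ in $b_j$ or $\delta$ costs $N^{-1/4}$, and each derivative in $\beta_j$ or $\delta'$ costs $N^{-3/4}$.

Give $b_j,\delta$ the weight 1 and $\beta_j,\delta'$ the weight 3. Let $T$ be the expectation of the terms of weight at most 4 in the Taylor expansion of $F(\mathbf L)$ at zero parameters. Taylor's formula gives
$$\mathbb EF(\mathbf L)=T+O(N^{-5/4}),\tag{4.4}$$
and the non-constant part of $T$ is $O(N^{-1/4})$.

**Symmetry.** Take first $\delta=\delta'=0$. The polynomial $T$ is invariant under permutations of the $r$ rows, because the law of $V$ is. It is also unchanged when an absent row is added. Therefore it is one polynomial, the same for all $r$, in the six sums
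$$\sum b_j,\quad\sum b_j^2,\quad\sum b_j^3,\quad\sum b_j^4,\quad\sum\beta_j,\quad\sum b_j\beta_j .$$

To restore the shift, keep $N$ fixed and add $m$ further rows equal to $(\delta,\delta')/m$, with blocks $\tilde v,\tilde g$. Put $\theta=(\delta-s\delta')/m$. Eliminating these rows subtracts
$$\theta\,\tilde g\,\big(1+\theta(\tilde v-\zeta)\big)^{-1}\tilde g^*$$
from the rest of the matrix. It also adds the term $\log\det(1+\theta(\tilde v-\zeta))$. Up to order $\theta^4$ this term is a polynomial of degree at most 8 in $(\tau,x)$, so it does not affect $T$.

As $m\to\infty$ we have $m^{-1}\tilde g\tilde g^*\to N^{-1}$ and $m^{-1}\|\tilde v\|\to0$ in every $L^p$. So the coefficients of $T$ converge to those of (4.3) with the shift $(\delta-s\delta')/N$. In the same limit, the new rows add $\delta$ to $\sum b_j$ and $\delta'$ to $\sum\beta_j$, and leave the other four sums unchanged.

For the actual shift, $\sum b_j+\delta=\sum\beta_j+\delta'=0$. Hence $T$ depends only on $\mathbf p$, and the assertion follows from (4.4).

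**Exchanging all the rows.** Let $N'$ be an even integer nearest to $N/\kappa$. The reference list has $N'$ rows, with $b'=\pm(N/N')^{1/2}$ in equal numbers and $\beta'=\gamma b'$. It satisfies (4.2). Its scaled matrices are those of Section III for the size $N'$, up to scalar factors $1+O(1/N)$ which do not affect the limit.

Pad the two lists with absent rows to the same length. Let $u_j\in\mathbb R^4$ be the difference between the contributions of their $j$-th rows to $\mathbf p$. These vectors are bounded, and so is their sum. By Steinitz's lemma [14], they can be reordered so that all partial sums have norm at most a constant $C_1$.

We add three auxiliary rows, with $b$ near $\varrho,2\varrho,3\varrho$. The map from these three numbers to $(\sum b^2,\sum b^3,\sum b^4)$ has a non-zero Jacobian. By homogeneity, its image contains a ball of radius $C_1$ about the initial value if $\varrho$ is a large constant. The sum $\sum b\beta$ can be adjusted with one $\beta$.

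Now replace the rows by the reference rows one at a time, readjusting the auxiliary rows at each step to keep $\mathbf p$ exactly constant. There are $O(N)$ steps, each costing $O(N^{-5/4})$. Adding and removing the auxiliary rows costs $O(N^{-1/4})$. Therefore
$$\big|\mathbb EF(\mathbf L)-\mathbb EF(\mathbf L^{\rm ref})\big|\le CN^{-1/4}.\tag{4.5}$$
The sequence $\mathcal F_N$ is tight, and the Taylor coefficients determine any limit. This proves (B).

## V. ANALYTIC LEVEL CURVES

By Skorokhod's theorem we may suppose that $\mathcal F_N\to\mathcal F$ almost surely. By (2.6), the limiting $W(y)$ tends to zero, so $\mathcal F(\tau,iy)\ne0$ for large $y$. Thus $\mathcal F(\tau,\cdot)$ never vanishes identically.

For real $\tau$, Hurwitz's theorem shows that its zeros are real and are the limits of the levels. At each fixed $\tau$ they form the determinantal process of the Pearcey kernel with parameter $\tau$ [2,3]. This kernel is entire in all its variables. So, locally uniformly in $\tau$, the density is bounded and the two-point function is $O((x-x')^2)$.

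Near a real zero we apply the Weierstrass preparation theorem. A monic polynomial with analytic coefficients and only real roots for real $\tau$ has analytic roots [15]. The zero set is therefore locally a finite union of analytic graphs.

Suppose two of them meet inside a given bounded box. For all small $\epsilon$, there is then a time in $\epsilon\mathbb Z$ at which two levels in the box are within $\epsilon^{1/2}$. This has probability $O(\epsilon^{-1}\epsilon^{3/2})$, which tends to zero. So almost surely the graphs are disjoint and the zeros are simple. Convergence of all derivatives follows from Cauchy's formula.

No curve escapes to infinity in a finite time. Fix $\tau_0>0$, and let $y_N\ge1$ be minimal with $\tau_0W(y_N)\le1/2$; it is tight by (2.6). Let $(X_N+\tau P_N)u=xu$, with $\|u\|=1$ and $|\tau|\le\tau_0$. Put $y=y_N+|x|$ and $f=|R_y|^{-1/2}u$. Applying $|R_y|^{1/2}$ to
$$(X_N-iy)u=(x-iy)u-\tau P_Nu$$
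gives $\|f\|\le\sqrt{2y}+\|f\|/2$. Hence
$$\Big|\frac{dx}{d\tau}\Big|=|u^*P_Nu|\le W(y)\|f\|^2\le\frac4{\tau_0}\,(y_N+|x|).\tag{5.1}$$
This bound passes to the limit, and Gronwall's lemma completes the proof of (C).

## VI. THE CLOSING POINT OF A SAMPLE

A crossing is a real zero of $\mathcal F_N(\cdot,0)$. If a limiting curve were tangent to $x=0$ in a bounded interval, there would be a level within $\epsilon^{3/2}$ of zero at some time in $\epsilon\mathbb Z$, for all small $\epsilon$. This has probability $O(\epsilon^{1/2})$. So the real zeros of $\mathcal F(\cdot,0)$ are almost surely simple. The non-real zeros of $\mathcal F_N(\cdot,0)$ come in conjugate pairs. Hence the crossings converge to the real zeros of $\mathcal F(\cdot,0)$, for every source.

We must still exclude late crossings. Let $\tau$ be large and $s\le s_0$, and put $B=(H_0+sH_1)^{-1}$. The mean number of levels per unit energy is [1]
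$$\frac N{(2\pi i)^2}\int_{i\mathbb R}dv\oint du\,\frac{e^{N(S(v)-S(u))}}{v-u},\qquad S(u)=\frac{u^2}2-\lambda u+\langle\log(1-uB)\rangle,$$
where the $u$ contour surrounds the eigenvalues of the source. For $|x|\le1$,
$$S(u)=O(N^{-3/4}+s^2)\,u+\big(\gamma s+O(s^2)\big)u^2+O(s)\,u^3+\langle\ell(uB)\rangle .$$
The coefficients are real, and $\ell(w)=\log(1-w)+w+w^2/2+w^3/3$. Now
$$\frac d{dr}\mathrm{Re}\,\ell(re^{i\theta})=-r^3\,\frac{\cos4\theta-r\cos3\theta}{|1-re^{i\theta}|^2}.$$
So $\mathrm{Re}\,\ell\le0$ on the imaginary axis, and $\mathrm{Re}\,\ell\ge0$ on the lines $e^{\pm i\pi/6}\mathbb R$. On all three lines $\mathrm{Re}\,u^3=0$.

We take for the $u$ contour the boundary of $\{|u|\ge c\sqrt s,\ |\arg(\pm u)|\le\pi/6\}$. Choose $c$ small, then $s_0$ small and $\tau$ large. We get $\mathrm{Re}\,S(u)\ge\gamma s|u|^2/4$ and $\mathrm{Re}\,S(v)\le-\gamma s|v|^2/2$. Therefore
$$\mathrm{Prob}\big(X_N+\tau P_N\text{ has a level in }[-1,1]\big)\le Ce^{-c\tau^2}.\tag{6.1}$$

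Let $W_\tau$ be defined as $W$, with $X_N+\tau P_N$ in place of $X_N$. For $D=H_0+sH_1$ and $\lambda=\lambda_c(s)$, the conditions (2.1) and the softness of $N^{-1/4}P_N$ hold for $y\ge\tau^{3/2}$. Since $W_\tau(1)\le yW_\tau(y)$, the bound (2.6) gives $\|W_\tau(1)\|_{12}\le C\tau^{2/3}$.

If there is no level in $[-1,1]$ at time $\tau$, then $X_N+(\tau+\epsilon)P_N$ is invertible as long as $\sqrt2|\epsilon|W_\tau(1)<1$. By (6.1) and Markov's inequality, a crossing in $[\sqrt j,\sqrt{j+1}]$ has probability $O(j^{-2})$. A crossing with $\tau>t$ and $s\le s_0$ thus has probability $O(t^{-2})$, uniformly in $N$. The limit law of the last crossing is therefore the same for all sources.

It may be computed for the source $J$. Define
$$\phi(x)=\int_{\mathbb R}e^{-(x+y^2/2)^2}dy,\qquad \chi(x)=\mathrm{sgn}(x)\int_0^\infty e^{-u^2/2-u|x|}du,\qquad \psi(x)=\int_{\mathbb R}\chi(y-x)\phi(y)\,dy,\tag{6.2}$$
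and $\mathbf w=(\phi,\psi)^T$. Appendix B shows that the limiting crossings form the Pfaffian process with kernel
$$K(x,y)=\frac1{4\pi^3}\int_0^\infty\Big[\mathbf w'(x+u)\mathbf w(y+u)^T-\mathbf w(x+u)\mathbf w'(y+u)^T\Big]du-\begin{pmatrix}0&0\\0&\chi(y-x)\end{pmatrix}.\tag{6.3}$$
Consequently
$$\lim_{N\to\infty}\mathrm{Prob}\big(\gamma(N/\kappa)^{1/2}s_*\le t\big)=\mathcal E(t)=\sum_{n\ge0}\frac{(-1)^n}{n!}\int_{(t,\infty)^n}\mathrm{Pf}\,[K(\tau_i,\tau_j)]\,d\tau .\tag{6.4}$$
We also show there that $\mathcal E(-\infty)=0$, which completes (D), and that
$$1-\mathcal E(t)\sim\frac{e^{-t^2}}{4\sqrt2\,\pi t^2}\qquad(t\to+\infty).\tag{6.5}$$

## VII. SUMMARY AND DISCUSSION

When the potential is held fixed, the closure of a gap is governed by one random entire function of two variables. Its sections at fixed $\tau$ are the determinantal processes found in [1]. Its section at $x=0$ is Pfaffian, and its largest real zero there is the point at which the gap of the sample closes. The source enters only through the centre $\lambda_c$ and the constants $\kappa$ and $\gamma$.

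The convergence of the matrix elements was proved for the source $J$; for other sources we proved that of the determinant, and hence of the levels. We have not treated real symmetric or non-Gaussian potentials, nor an $H_1$ which does not commute with $H_0$.

## APPENDIX A: PROOF OF THE RESOLVENT BOUNDS

We choose small constants $\delta$, then $\eta_0\ll\delta^3$, then $\eta_1\ll\eta_0^3$. For $\eta\ge\eta_1$ the bounds follow from $\|G\|\le1/\eta$. So let $\eta\le\eta_1$, in which case $\kappa_D=\langle B^4\rangle\ge c$. We call an event overwhelming if its complement has probability smaller than any power of $N$. All quantities below are bounded by powers of $N$, so such complements are negligible.

**A weak bound.** Schur's formula gives $1/G_{jj}=D_{jj}-\omega+\varepsilon_j$. We use the concentration of Gaussian quadratic forms, the identity $\eta\langle GG^*\rangle=\mathrm{Im}\langle G\rangle\le|\omega|$, and the fact that removing a row and column changes $\mathrm{Tr}\,G$ by $O(1/\eta)$. They give
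$$\|\varepsilon_j\|_p\le C\Big(N^{-1/2}+(N\eta)^{-1}+\big(\|\omega\|_p/N\eta\big)^{1/2}\Big).\tag{A1}$$
With a union bound over a fine grid, they also give $|\varepsilon_j|\le N^{-1/9}(1+|\omega|)$ on an overwhelming event, at all points $\lambda+i\eta'$ with $\eta\le\eta'\le\eta_0$. We work on this event.

Consider Pastur's function $h(w)=\langle(D-w)^{-1}\rangle-w+\lambda+i\eta'$. By (2.1),
$$h(w)=i\eta'+\kappa_Dw^3+O(\eta_1^{1/3}+|w|^4).$$
If $|\omega|\le2\delta$, then $h(\omega)=O(N^{-1/9})$. Hence $|\omega|$ never lies in $[\delta,2\delta]$.

At $\eta'=\eta_0$, Rouché's theorem gives a root $w_0$ near $i(\eta_0/\kappa_D)^{1/3}$. At this fixed height $h(\omega)=o(1)$. The imaginary parts of the two equations show that $\langle|D-w|^{-2}\rangle\le1-c$ for $w=w_0$ and $w=\omega$. Since
$$h(\omega)-h(w_0)=(\omega-w_0)\big(\langle(D-\omega)^{-1}(D-w_0)^{-1}\rangle-1\big),$$
the Cauchy–Schwarz inequality gives $\omega=w_0+o(1)$.

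By continuity in $\eta'$, we obtain at $z$ the bounds $|\omega|\le\delta$ and $|G_{jj}|\le C$, with $C$ independent of $\delta$. Fix a large even $p$ and put $\mu=\|\omega\|_p+\eta^{1/3}\le C$. Since $(N\eta)^{-1}\le C\eta^{1/3}$, the bound (A1) gives, for bounded diagonal $A$,
$$\|\langle(G-B)A\rangle\|_p\le C\mu.\tag{A2}$$

**Products of traces.** Give the degree 1 to $\omega$, to $\langle(G-B)A\rangle$, and to their conjugates. Give the degree $l+1$ to a chain $\eta^{k-1}\langle G_1A_1\cdots G_kA_k\rangle$ with $k\ge2$, in which $l$ soft matrices have been marked. We claim that a product of such factors, of total degree $q\le p$, satisfies
$$|\mathbb E(\text{product})|\le C\mu^q.\tag{A3}$$

We use induction on the total number of marks. A chain without marks is at most $C\eta\langle GG^*\rangle\le C|\omega|$, so (A2) and Hölder's inequality start the induction.

Otherwise, rotate a marked chain so that $A_k$ is marked. Substitute $G_1=B+z_1BG_1-BVG_1$, where $z_1$ is $z$ or $\bar z$. The trace becomes
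$$\langle G_2A_2\cdots G_kA_kBA_1\rangle+z_1\langle G_1A_1\cdots G_kA_kB\rangle-\langle VG_1A_1\cdots G_kA_kB\rangle .$$
The first term has one resolvent fewer, so it carries a spare factor $\eta\le\mu^3$. For $k\ge3$ it has lost at most two marks. For $k=2$ its trace is a bounded constant plus a factor of degree 1, and $l+1\le3$. In both cases (A3) follows.

In the last term we integrate by parts, using $\mathbb E\,V_{ij}f=N^{-1}\mathbb E\,\partial f/\partial V_{ji}$. A derivative of $G_j$ in the same trace gives
$$\langle G_1A_1\cdots G_j\rangle\,\langle G_jA_j\cdots G_kA_kB\rangle .$$

- For $1<j<k$, these are two correctly normalized chains of total degree $l+1$.
- For $j=1$, the first factor combines with $z_1$ to give $\omega$ or $\bar\omega$.
- For $j=k$, the second factor is $\langle(G_k-B)A_kB\rangle+\langle A_kB^2\rangle$, and the last constant is $O(\mu)$ because $A_k$ is soft.

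A derivative of another factor joins the two traces into one, with one more resolvent and a factor $N^{-2}$. After normalization, this is $(N\eta)^{-2}\le C\mu^2$ times a product of degree $q-2$. Every term has fewer marks, which proves (A3).

**The cubic equation.** Put $w_k=\langle GB^k\rangle$. For a polynomial $\Theta(\omega,\bar\omega)$, the same integration by parts gives
$$\mathbb E\big[(w_k-\langle B^{k+1}\rangle-\omega w_{k+1})\Theta\big]=N^{-2}\,\mathbb E\big[\langle GB^{k+1}G^2\rangle\,\partial\Theta+\langle GB^{k+1}G^{*2}\rangle\,\bar\partial\Theta\big].\tag{A4}$$
We take $\Theta=\omega^{k-3}|\omega|^p$ and sum over $k=0,1,2,3$. Since $w_0=\omega-z$, the left side telescopes to
$$-\mathbb E\Big[\Big(z+\langle B\rangle+(\langle B^2\rangle-1)\omega+\langle B^3\rangle\omega^2+\kappa_D\omega^3+w_4\omega^4\Big)\omega^{-3}|\omega|^p\Big].$$
Each term on the right is $(N\eta)^{-2}$ times a product of degree between $p-2$ and $p$. For $k=0$ this uses the softness of $B$, which is the last condition of (2.1).

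With (A3) and the weak bound we obtain
$$\kappa_D\|\omega\|_p^p\le C'\delta\|\omega\|_p^p+C\eta^{1/3}\mu^{p-1},$$
where $C'$ does not depend on $\delta$. Hence $\mu\le C\eta^{1/3}$, which is (2.2). Applying (A3) to even powers of the modulus of a chain gives (2.3).

## APPENDIX B: THE CROSSINGS FOR THE SOURCE ±1

Let $N=2n$, and let $t_1,\dots,t_N$ be the complex roots of $\det(\sqrt NV+tJ)$. The crossings are the numbers $t_j-\sqrt N$ with $t_j$ real. We use the joint density of [8], Eq. (17), with their parameters $\nu=0$, $a=1$, $\mu_r=\mu_l=0$. It states that, for symmetric $f$,
$$\mathbb Ef(t)=Z_n^{-1}\int f(t)\,\Delta(t)\prod_{j=1}^n\varepsilon(dt_{2j-1},dt_{2j}).\tag{B1}$$
Here $\varepsilon$ is an antisymmetric complex measure, independent of $n$, carried by real pairs and by conjugate pairs. We normalize it so that $(t_2-t_1)\varepsilon$ is the law of the two roots, in random order, for $n=1$.

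In that case the roots are $\alpha\pm r$ with $r^2=\xi_1^2-\xi_2^2-\xi_3^2$, where $\alpha$ and the $\xi_i$ are independent centred Gaussians of variance $1/2$. On the positive axis, $r^2$ has the density $2^{-1/2}e^{r^2}\mathrm{erfc}(\sqrt2r)$. Writing $g$ for the standard normal density, we find that $\varepsilon$ has on real pairs the density
$$\epsilon(x,y)=\tfrac12\,g(x)g(y)\chi(y-x).$$

Let $(f,h)=\int f(t_1)h(t_2)\,\varepsilon(dt_1,dt_2)$. Expressing $\sinh(cr)/(cr)$ as an average over the sphere, we get
$$(e^{pt},e^{qt})=\mathbb E\,e^{(p+q)\alpha}\,\frac{\sinh((q-p)r)}{2r}=\frac12e^{pq}\int_0^{q-p}e^{v^2/2}dv .$$
Equivalently, with $\hat f(u)=\int f(t)g(t)e^{iut}dt$,
$$(f,h)=\frac1{4i}\int\mathrm{sgn}(u)\,e^{u^2/2}\hat f(-u)\hat h(u)\,du.\tag{B2}$$

The skew-orthogonal polynomials of this ensemble were constructed in [9]. We need them in the following form. Put
$$f_k(t)=\frac1\pi\int_{|t|}^\infty\frac{p_k(r)\,dr}{\sqrt{r^2-t^2}},\qquad p_k(r)=\frac{r^{2k+1}e^{-r^2/2}}{2^kk!}.$$
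The Fourier transform of $f_k$ is $e^{-u^2/2}L_k(u^2/2)$, with $L_k$ the Laguerre polynomial. So $q_{2k}=f_k/g$ and $q_{2k+1}=-f_k'/g$ are polynomials of degrees $2k$ and $2k+1$. By (B2), $(q_{2j},q_{2k+1})=\delta_{jk}/2$, and polynomials of equal parity are orthogonal.

The real roots in (B1) then form a Pfaffian process [9,16], with kernel
$$2\sum_{k<n}\big[\mathbf q_{2k}(x)\mathbf q_{2k+1}(y)^T-\mathbf q_{2k+1}(x)\mathbf q_{2k}(y)^T\big]-\begin{pmatrix}0&0\\0&\epsilon(x,y)\end{pmatrix},$$
where $\mathbf q(x)=\big(q(x),\int\epsilon(x,y)q(y)dy\big)^T$. Multiplying on both sides by $\mathrm{diag}(g/\sqrt2,\sqrt2/g)$ leaves the Pfaffians unchanged and gives
$$\sum_{k<n}\big[\mathbf w_k'(x)\mathbf w_k(y)^T-\mathbf w_k(x)\mathbf w_k'(y)^T\big]-\begin{pmatrix}0&0\\0&\chi(y-x)\end{pmatrix}.\tag{B3}$$
Here $\mathbf w_k=(f_k,h_k)^T$ and $h_k(x)=\int\chi(y-x)f_k(y)dy$.

**The limit.** The density $p_k$ has its mode at $r_k=\sqrt{2k+1}$, and $(\log p_k)''\le-1$. Hence $p_k(r)\le Ce^{-(r-r_k)^2/2}$, and $p_k(r_k+\sigma)\to\pi^{-1/2}e^{-\sigma^2}$ together with its derivative. It follows that
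$$f_k(t)\le Cr_k^{-1/2}\big(1+\big||t|-r_k\big|\big)^{-1/2}.$$
At $|t|=r_k+\sigma$, with $\sigma$ bounded below, both $f_k$ and $f_k'$ are $O(r_k^{-1/2}e^{-\sigma^2/4})$.

We have $|\chi(x)|\le C(1+|x|)^{-1}$ and, apart from the jump at zero, $|\chi'(x)|\le C(1+|x|)^{-2}$. For $x=r_k+\sigma>0$ with $\sigma$ bounded below, this gives
$$|\mathbf w_k(x)|\le Cr_k^{-1/2}(1+|\sigma|)^{-1/2},\qquad|\mathbf w_k'(x)|\le Cr_k^{-1/2}(1+|\sigma|)^{-3/2}.$$
By dominated convergence, $2\pi^{3/2}r_k^{1/2}\,\mathbf w_k(r_k+\sigma)\to\mathbf w(\sigma)$ locally uniformly, together with its derivative.

Since $r_{k+1}-r_k\sim1/r_k$, the sum (B3) near $\sqrt N$ is a Riemann sum in $u=\sqrt N-r_k$, dominated by $C(1+u)^{-2}$. It converges locally uniformly to (6.3). Hadamard's inequality then gives the convergence of the point processes. It also bounds the Pfaffian in (6.4) by $C^nn^{n/2}\prod_je^{-\tau_j^2/2}$, so that series converges to the probability of no crossing beyond $t$.

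**The two tails.** We have $\phi=O((1+|x|)^{-1/2})$ and $\phi'=O((1+|x|)^{-3/2})$. Young's inequality gives $\mathbf w\in L^3$ and $\mathbf w'\in L^{3/2}$. So $K$ is bounded, and tends to zero uniformly as $|x-y|\to\infty$. The density of crossings is
$$\varrho(\tau)=\frac1{4\pi^3}\int_\tau^\infty(\phi'\psi-\phi\psi').$$
By Plancherel's formula, as $\tau\to-\infty$ it tends to $(2\pi)^{-1}\int\mathrm{erfc}(|u|/\sqrt2)\,du=\sqrt2\,\pi^{-3/2}$. The number of crossings in $[-L,0]$ thus has mean of order $L$ and variance $o(L^2)$. Hence $\mathcal E(-\infty)=0$.

As $\tau\to+\infty$, we have $\phi\sim\sqrt{\pi/\tau}\,e^{-\tau^2}$ and $\psi\sim-\sqrt2\,\pi^{3/2}\tau^{-1/2}$, while $\psi'$ is bounded. So $\varrho\sim-\phi\psi/4\pi^3$. The two-point function integrated over $(t,\infty)^2$ is $O(e^{-3t^2/2})$, and Bonferroni's inequalities give (6.5).
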